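# Approximation by Affine Functions, One Continuous Nonaffine Function, and Their Superpositions: A Proof without Smoothing or Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**—A linear space of continuous real functions of real variables which is closed under superposition, and contains the affine functions and one nonaffine function, is dense for uniform convergence on compact sets. We give a short proof of this theorem of Gorban', and of its version for point-separating spaces of functions on a compact space. A single extremal argument produces approximate step functions. No derivatives, integrals, or products of functions are needed, and the theorems of Weierstrass and Stone are not used.

**Keywords**—Approximation, Superposition, Semigroups of functions, Stone–Weierstrass theorem.

## 1. INTRODUCTION

Gorban' [1] showed that multiplication, in the approximation theorems of Weierstrass and Stone [2], can be replaced by superposition with any continuous nonaffine function. For neural networks of unrestricted depth and width, this means that every continuous nonaffine activation is universal. (We say "affine" where [1] says "linear". All functions are real-valued.)

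For compact spaces, the result goes back to de Leeuw and Katznelson [3]; see also [4] and the account in [5]. The standard proof, which is also that of [1], has four stages. One smooths the given function by convolution, extracts $x^2$ from a Taylor expansion, obtains products by polarization, and invokes the theorem of Weierstrass or Stone. The recent proof in [6, Corollary 3.12] also passes through squares and products. It relies on the density theorem for networks with one hidden layer.

Direct proofs by means of step functions are known for special nonlinearities. Kuhn [7] and Brosowski and Deutsch [8] build the steps from polynomials. Monico [9] and Sung [10] start from a sigmoidal function, or in [10] also from $\max(x,0)$, so that steps are available at once.

At the end of [1], Gorban' asks for a "purely semigroup" proof, which uses neither the Weierstrass theorem nor the ring property. We give one, based on the following observation: *a step of any height less than the full height can be raised by one more superposition, and this requires control of an auxiliary function at only four points.*

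This observation is Lemma 2, and it is the part of the argument that we believe to be new. The four-point interpolation in Lemma 1 uses a device of Levy [5, Theorems 1 and 2]. The passage from steps to arbitrary functions follows [7–10]. The theorems are numbered as in [1]. We state them as density results for spaces that need not be closed; for closed spaces they give the statements of [1].

## 2. SEMIGROUPS OF FUNCTIONS OF ONE VARIABLE

We give $\mathbf C(\mathbf R^n)$ the topology of uniform convergence on compact sets. A subset of $\mathbf C(\mathbf R)$ is a *semigroup* if it is closed under the superposition $u\circ v$. We write $\mathrm{id}(x)=x$.

**THEOREM 1.** *Let a linear subspace $\mathbf E\subseteq\mathbf C(\mathbf R)$ be a semigroup containing $1$, $\mathrm{id}$, and a nonaffine function $f$. Then $\mathbf E$ is dense in $\mathbf C(\mathbf R)$.*

*Consequently, the only closed subspaces of $\mathbf C(\mathbf R)$ which are semigroups and contain $1$ and $\mathrm{id}$ are the space of affine functions and $\mathbf C(\mathbf R)$.*

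We need two lemmas.

**LEMMA 1.** *For $\mathbf E$ as in Theorem 1 and $0<m<1$, there is an odd $\varphi\in\mathbf E$ with $\varphi(m)=2$ and $\varphi(1)=0$.*

PROOF. Put $D(s,t)=f(s+t)-f(s)-f(t)+f(0)$. A continuous additive function is linear, so $D(s,t)\ne0$ for some $s,t$. For $u,v\in\mathbf E$, the function

$$u*v=\frac{D(su,tv)}{D(s,t)}$$

lies in $\mathbf E$. It vanishes wherever $u$ or $v$ does, and equals $1$ wherever both equal $1$. Let $\ell_a(x)=(x-a)/(m-a)$. Then $w=(\ell_{-1}*\ell_{-m})*\ell_1$ vanishes at $-1,-m,1$, and $w(m)=1$. Take $\varphi(x)=2w(x)-2w(-x)$. ∎

**LEMMA 2.** *For $\mathbf E$ as in Theorem 1 and $0<\delta<1$, there is an odd $p\in\mathbf E$ with $|p|\le1$ on $[-1,1]$ and $p\ge1-\delta$ on $[\delta,1]$.*

PROOF. The odd functions in $\mathbf E$ which map $[-1,1]$ into itself form a semigroup $P$ containing $\mathrm{id}$. Hence

$$m=\sup_{p\in P}\ \min_{[\delta,1]}p$$

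lies in $[\delta,1]$, and it suffices to show that $m=1$. Suppose that $m<1$, and take $\varphi$ from Lemma 1. Since $\varphi$ is bounded and uniformly continuous on $[-1,1]$, there is $L>0$ such that

$$|\varphi(x)-\varphi(y)|\le1+L|x-y|,\qquad x,y\in[-1,1].\tag{a}$$

Consider the odd function

$$q(x)=\frac{Lx+\varphi(x)}{L+1}$$

in $\mathbf E$. Taking $y=1$ in (a) gives $q\le1$ on $[-1,1]$, so $q\in P$. Taking $y=m$ gives

$$q\ge\frac{Lm+1}{L+1}>m\qquad\text{on }[m,1].$$

By continuity, $q>m$ on $[m',1]$ for some $m'<m$. By the definition of $m$, some $p\in P$ maps $[\delta,1]$ into $[m',1]$. Then $q\circ p\in P$ and $\min_{[\delta,1]}q\circ p>m$, a contradiction. ∎

PROOF OF THEOREM 1. Since $\mathbf E$ is invariant under affine changes of variable, it is enough to approximate a continuous $F$ on $[0,1]$. Let $x_k=k/N$, and let $\omega$ be the largest oscillation of $F$ on the $N$ intervals $[x_{k-1},x_k]$. Take $p$ from Lemma 2 with $\delta=1/(2N)$, and put

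$$h_k(x)=\frac{1+p(x-x_k+\delta)}2,\qquad G=F(0)+\sum_{k=1}^N\bigl(F(x_k)-F(x_{k-1})\bigr)h_k\in\mathbf E.$$

On $[0,1]$ we have $0\le h_k\le1$, with $h_k\le\delta$ on $[0,x_{k-1}]$ and $h_k\ge1-\delta$ on $[x_k,1]$. For $x\in[x_{j-1},x_j]$, replace $h_k(x)$ by $1$ when $k<j$ and by $0$ when $k\ge j$. This changes $G(x)$ by at most $\omega+N\delta\omega$ and turns it into $F(x_{j-1})$. Thus $|G-F|\le3\omega$ on $[0,1]$, and $\omega\to0$ as $N\to\infty$. ∎

## 3. FUNCTIONS OF SEVERAL VARIABLES

Let linear subspaces $\mathbf E_n\subseteq\mathbf C(\mathbf R^n)$, $n\ge1$, be given. The conditions of [1] are the following, for all $n$ and $k$:

1. $1\in\mathbf E_n$;
2. the linear functions on $\mathbf R^n$ belong to $\mathbf E_n$;
3. $g(g_1,\dots,g_k)\in\mathbf E_n$ whenever $g\in\mathbf E_k$ and $g_1,\dots,g_k\in\mathbf E_n$;
4. $\mathbf E_1$ contains a nonaffine function.

**THEOREM 2.** *If (1)–(4) hold, then each $\mathbf E_n$ is dense in $\mathbf C(\mathbf R^n)$. In particular, if $\mathbf E_n$ is closed, it equals $\mathbf C(\mathbf R^n)$.*

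**COROLLARY.** *The same conclusion holds if (1)–(3) are satisfied and some $\mathbf E_k$ contains a nonaffine function.*

Both statements follow from the theorem for compact spaces.

**THEOREM 3.** *Let $X$ be compact, and let $\mathbf E\subseteq\mathbf C(X)$ be a linear subspace which contains $1$ and separates points. Suppose that there is a nonaffine $f\in\mathbf C(\mathbf R)$ with $f\circ g\in\mathbf E$ for all $g\in\mathbf E$. Then $\mathbf E$ is uniformly dense in $\mathbf C(X)$. In particular, if $\mathbf E$ is closed, it equals $\mathbf C(X)$.*

We carry the steps over to $X$ by the usual compactness argument; compare [8,9] and, for the sum used below, [10, Lemma 3.2].

**LEMMA 3.** *For $\mathbf E$ as in Theorem 3, disjoint compact sets $A,B\subseteq X$, and $0<\delta<1$, there is $h\in\mathbf E$ such that*

$$0\le h\le1\ \text{ on }X,\qquad h\le\delta\ \text{ on }A,\qquad h\ge1-\delta\ \text{ on }B.\tag{b}$$

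PROOF. We may assume that $A$ and $B$ are nonempty. The set

$$\{u\in\mathbf C(\mathbf R): u\circ g\in\mathbf E\text{ for all }g\in\mathbf E\}$$

is a linear subspace and a semigroup containing $1$, $\mathrm{id}$, and $f$, so Lemma 2 applies to it.

Call two compact sets *split* if some $g\in\mathbf E$ is negative on the first and positive on the second. This relation is symmetric, and any two distinct points are split. If $A$ and $B$ are split by $g$, scale $g$ so that $|g|\le1$, and decrease $\delta$ so that $|g|\ge\delta$ on $A\cup B$. With $p$ from Lemma 2, the function $h=(1+p\circ g)/2$ satisfies (b). So it remains to show that $A$ and $B$ are split.

We claim that *if each point of $A$ is split from $B$, then so is $A$.* Indeed, if $g$ splits $a$ from $B$, it also splits the compact neighbourhood $\{g\le g(a)/2\}$ of $a$ from $B$. Cover $A$ by $n$ such neighbourhoods $U_i$. Choose $h_i$ satisfying (b) for $U_i$ and $B$, with a tolerance $\eta<1/(n+1)$ in place of $\delta$. The sum $\sum h_i$ is at most $n-1+\eta$ on $A$ and at least $n-n\eta$ on $B$. The second bound is the larger, so subtracting a constant between them proves the claim.

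Applied with a single point in place of $B$, the claim shows that each point of $B$ is split from $A$. Applied again with the roles exchanged, it shows that $B$ is split from $A$. ∎

PROOF OF THEOREM 3. It is enough to approximate $F\in\mathbf C(X)$ with $0\le F\le1$. Let $N\ge2$. For $k=1,\dots,N$, take $h_k$ from Lemma 3 with

$$A=\{F\le(k-1)/N\},\qquad B=\{F\ge k/N\},\qquad\delta=1/N.$$

If $j-1\le NF(x)\le j$ with $1\le j\le N$, then $h_k(x)\ge1-1/N$ for $k<j$ and $h_k(x)\le1/N$ for $k>j$. Hence $j-2\le\sum_kh_k(x)\le j+1$, and therefore $\bigl|F-\frac1N\sum_kh_k\bigr|\le2/N$ on $X$. ∎

PROOF OF THEOREM 2 AND THE COROLLARY. For each compact $X\subset\mathbf R^n$, the restrictions to $X$ of the functions in $\mathbf E_n$ satisfy the hypotheses of Theorem 3. This gives Theorem 2. A nonaffine $g\in\mathbf E_k$ is nonaffine on some line $t\mapsto a+tb$. By (1)–(3), the function $t\mapsto g(a+tb)$ lies in $\mathbf E_1$, so (4) holds. This gives the Corollary. ∎

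## 4. DISCUSSION

The standard argument is a reduction to the theorems of Weierstrass and Stone, whose proofs must be added to it. Section 2 is about as long as that reduction alone, and it proves Theorem 1 from first principles. Beyond basic properties of continuous functions on compact sets, it uses only the fact that a continuous additive function is linear. The Stone–Weierstrass theorem is now a consequence: take $f(x)=x^2$ in Theorem 3. Its counterpart for vector lattices containing the constants is the case $f(x)=|x|$.

Both requests at the end of [1] are met. The Weierstrass theorem is not used, and $\mathbf E$ is never shown to be a ring. Of the operation $*$ we use only the rules $0*v=u*0=0$ and $1*1=1$. Moreover, no limit of functions is taken before the final estimate, so closedness of $\mathbf E$ plays no part in the construction.

Sharpening a threshold by repeated superposition is an old idea for particular polynomials; see Moore and Shannon [11]. Inequality (a) makes it available for an arbitrary continuous nonaffine function. Adding $Lx$ makes $\varphi$ increasing up to an error of $1$, however irregular $\varphi$ may be, while the gain at the point $m$ is $2$. This takes the place of smoothing. Like the theorems of [1], our statements are qualitative: the supremum in Lemma 2 gives no explicit bound on the number of superpositions.

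## REFERENCES

1. A.N. Gorban', Approximation of continuous functions of several variables by an arbitrary nonlinear continuous function of one variable, linear functions, and their superpositions, *Appl. Math. Lett.* **11** (3), 45–49 (1998).
2. M.H. Stone, The generalized Weierstrass approximation theorem, *Math. Mag.* **21**, 167–184, 237–254 (1948).
3. K. de Leeuw and Y. Katznelson, Functions that operate on non-self-adjoint algebras, *J. Analyse Math.* **11**, 207–219 (1963).
4. Y. Sternfeld and Y. Weit, An approximation theorem for vector valued functions, In *Geometric Aspects of Functional Analysis (1987–88)*, Lecture Notes in Mathematics, Volume 1376, pp. 126–137, Springer, (1989).
5. E. Levy, Topological interpretation of function spaces stable under a general operation, arXiv:math/0602360, (2006).
6. E. Bilokopytov and F. Xanthos, A universal approximation theorem and its applications to vector lattice theory, arXiv:2507.20219, (2025).
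7. H. Kuhn, Ein elementarer Beweis des Weierstrassschen Approximationssatzes, *Arch. Math.* **15**, 316–317 (1964).
8. B. Brosowski and F. Deutsch, An elementary proof of the Stone–Weierstrass theorem, *Proc. Amer. Math. Soc.* **81**, 89–92 (1981).
9. C. Monico, An elementary proof of a universal approximation theorem, arXiv:2406.10002, (2024).
10. C. Sung, Geometric separation and constructive universal approximation with two hidden layers, arXiv:2602.12482, (2026).
11. E.F. Moore and C.E. Shannon, Reliable circuits using less reliable relays, *J. Franklin Inst.* **262**, 191–208, 281–297 (1956).
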